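\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\Bhat}{\hat{B}}
\newcommand{\thick}[1]{\langle #1\rangle_d}
\newcommand{\head}[1]{\medskip\noindent{\em #1 }}
\def\qed{\hfill$\Box$}

\title{Error Exponents for Thick Coverings:\\
Two Blowups of One Set in a Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small
\begin{quote}
Kontoyiannis and Sezer found the best error exponent for covering a finite product space by balls of radius $D$ when the set of centers has limited mass. We limit instead the mass of the $d$-neighborhood of the centers. For finite alphabets, product measures, and two single-letter distortion measures that allow zero distortion, we determine the exact exponent and prove a strong converse. The answer is a min--max formula with one auxiliary random variable, and it is attained by random unions of conditional type classes. One consequence is a sharp converse to measure concentration for sets that are unions of balls. On the binary cube with $d\leq D$ the auxiliary variable can be removed, but on a five-point metric space it cannot. We also show that, after one more covering step, the analogous formula fails: for any fixed $\ell$, its $\ell$-letter version can be arbitrarily large while the true rate is arbitrarily small.
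\end{quote}}

\section{Introduction}

Let $A$, $\Ahat$ and $B$ be finite sets. Strings over $A$ are the points to be covered, strings over $\Ahat$ are the centers of balls, and strings over $B$ carry mass. We are given a strictly positive distribution $P$ on $A$, a mass function $M:B\to(0,\infty)$, and two distortion measures $\rho:A\times\Ahat\to[0,\infty)$ and $\sigma:B\times\Ahat\to[0,\infty)$. Our standing assumption is that
\begin{equation}
\min_y\rho(x,y)=0\ \text{ for all }x\in A,\qquad
\min_z\sigma(z,y)=0\ \text{ for all }y\in\Ahat.
\label{eq:zero}
\end{equation}
The main case is $A=\Ahat=B$, with $\rho=\sigma$ a metric. Write $P^n$ and $M^n$ for the product measures, and $\rho_n$ and $\sigma_n$ for the averages of $\rho$ and $\sigma$ over $n$ coordinates. Logarithms are to base 2.

Given $D,d\geq0$, a set $C_n\subset\Ahat^n$ has two blowups,
\begin{align*}
[C_n]_D&=\{x_1^n\in A^n:\ \rho_n(x_1^n,y_1^n)\leq D\text{ for some }y_1^n\in C_n\},\\
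\thick{C_n}&=\{z_1^n\in B^n:\ \sigma_n(z_1^n,y_1^n)\leq d\text{ for some }y_1^n\in C_n\}.
\end{align*}
We call the second one the {\em thickening} of $C_n$. Kontoyiannis and Sezer \cite{KS} determined the trade-off between the error probability $1-P^n([C_n]_D)$ and the mass of $C_n$ itself. Here we ask for the trade-off between the same error probability and $M^n(\thick{C_n})$.

The mass of $C_n$ is a sum over the centers. The mass of its thickening is not, because overlapping balls are paid for only once. The centers should therefore be spread out at scale $D$, as in a good source code, and clustered at scale $d$, as in an isoperimetric set. Our main result finds the best compromise.

\head{Example: Thick Sets on the Binary Cube.}

Take all three alphabets to be $\{0,1\}$, with Hamming distance and $M=P$. The converse to measure concentration in \cite{K,KS} produces sets of very small probability whose blowups fill almost the whole cube. These sets consist of scattered random points. What remains of the phenomenon if the small set must be a union of balls of radius $d$? That is, for $d<D$, how small can $P^n([C_n]_d)$ be when $P^n([C_n]_D)$ is close to one?

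One can apply the results of \cite{K,KS} to the set $[C_n]_d$ and the radius $D-d$, but this ignores its thickness. For uniform $P$ and $D\leq1/2$ that bound allows probability about $2^{-nh(D-d)}$, where $h$ is the binary entropy function. The true value is about $2^{-n(h(D)-h(d))}$. This symmetric case can be settled by counting edges between successive layers around $C_n$. Corollaries~2 and~3 give the answer for every $P$, and Corollary~2 applies to every finite metric space.

\section{Results}

For $R\in\mathbb{R}$, let ${\cal C}_d(R)$ consist of the sequences $\{C_n\}$ with $\limsup_n\frac1n\log M^n(\thick{C_n})\leq R$. The optimal error exponent is
$$E(R,D,d)=\sup_{\{C_n\}\in{\cal C}_d(R)}\ \liminf_{n\to\infty}-\frac1n\log\big[1-P^n([C_n]_D)\big].$$
Without thickening, it was expressed in \cite{KS} through the rate function of \cite{K},
\begin{equation}
R(D;Q,M)=\min_{X\sim Q,\ \Ex\rho(X,Y)\leq D}\big\{I(X;Y)+\Ex\log M(Y)\big\}.
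\label{eq:thin}
\end{equation}
We need a new rate function. Given a random variable $Y$ on $\Ahat$ and a finitely valued random variable $U$, let
$$\Gamma(U,Y;d)=\max_{Z:\ \Ex\sigma(Z,Y)\leq d}\big\{H(Z|U)+\Ex\log M(Z)\big\},$$
where the maximum is over the conditional laws of $Z\in B$ given $(U,Y)$. Then define
\begin{equation}
R(D,d;Q,M)=\inf_{(U,X,Y):\ X\sim Q,\ \Ex\rho(X,Y)\leq D}\big\{I(X;U)+\Gamma(U,Y;d)\big\}.
\label{eq:rate}
\end{equation}
By Lemma~1 below, the infimum is attained with $U$ taking at most $|A|+2$ values. We write $H(Q\|P)$ for relative entropy, and $\inf\emptyset=\infty$.

\head{Theorem 1.}
Assume (\ref{eq:zero}). For all $D,d\geq0$ and $R\in\mathbb{R}$,
$$E(R,D,d)=E^*(R,D,d):=\inf_{Q:\ R(D,d;Q,M)>R}H(Q\|P),$$
and this exponent is attained by sets that do not depend on $P$. If $R>R(D,d;P,M)$, the exponent is positive. If $R<R(D,d;P,M)$, then $P^n([C_n]_D)\to0$ exponentially fast for every $\{C_n\}\in{\cal C}_d(R)$.

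\head{Remarks.}

{\em 1. No thickening. }
Suppose $B=\Ahat$, $\sigma$ is Hamming distance and $d=0$, so that $Z=Y$. Since $I(X;U)+H(Y|U)\geq I(X;Y)$, with equality for $U=Y$, formula (\ref{eq:rate}) reduces to (\ref{eq:thin}). We recover the theorem of \cite{KS}, and with it the exponents of Hoeffding \cite{Ho} and Marton \cite{Ma}.

{\em 2. The optimal sets. }
To cover the strings of type $Q$, we draw about $2^{nI(X;U)}$ random strings $u_1^n$. Around each we place a {\em cloud}, namely the whole conditional type class of $Y$ given $u_1^n$. A thickened cloud has mass at most about $2^{n\Gamma}$. The choice $U=Y$ gives scattered points, and constant $U$ gives a single type class. The proof also shows that, if all of $A^n$ is to be covered, the least possible mass has exponent $\max_QR(D,d;Q,M)$.

{\em 3. Earlier work, and the proof. }
The asymptotic isoperimetric problem, which compares a set with one of its blowups, was solved by Ahlswede and Zhang \cite{AZ}; see Yu \cite{Yu} for general alphabets. Clouds also occur in similarity identification \cite{AYZ,IW}, where the blowups of the cells of a partition are counted separately. In Euclidean space, upper bounds on the growth of unions of balls go back to Kneser \cite{Kn}; see also Jog \cite{Jog}.

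The closest result in method is that of K\"orner and Marton \cite{KM} on the images of one set under two fixed memoryless channels. We use the telescoping of entropies from that theory (see also \cite{CK}). Here no channel is given. The best channel from $Y$ to $Z$ depends on the auxiliary variable, which is itself built from the channel outputs. We therefore construct the two together, one coordinate at a time. A random ordering of the coordinates, and $o(n)$ bits of feedback about the distortion already spent, keep the output inside the thickening.

\head{Example 1: Hypothesis Testing Against an Opponent.}

A test declares ``marked'' when its observation falls in a set $S_n\subset B^n$. Unmarked data have law $P_0^n$, with $P_0$ strictly positive. Marked data start as $X_1^n\sim P^n$. A helper changes them within $\rho$-distortion $D$, and then an opponent who knows $S_n$ changes the result within $\sigma$-distortion $d$.

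Let $C_n$ be the set of strings whose whole $\sigma$-ball of radius $d$ lies in $S_n$. Then $\thick{C_n}\subset S_n$, and under optimal play the mark is missed exactly when $X_1^n\notin[C_n]_D$. Conversely, any $C_n$ gives the test $S_n=\thick{C_n}$, which detects the mark on all of $[C_n]_D$. Theorem~1 therefore applies with $M=P_0$.

\head{Corollary 1.} (Robust Testing)
Among deterministic tests with $\limsup_n\frac1n\log P_0^n(S_n)\leq-r$, the best exponent of the probability of a miss is
$$\inf_{Q:\ R(D,d;Q,P_0)>-r}H(Q\|P).$$

Merhav and Sabbag \cite{MS} treat related watermarking problems, with different attack models and with tests restricted to empirical statistics.

\head{Example 2: Sets Containing a Box of Every Shape.}

For each $x\in A$ let ${\cal F}_x$ be a nonempty family of nonempty subsets of $B$. Say that $S\subset B^n$ {\em serves} $x_1^n$ if it contains a box $F_1\times\cdots\times F_n$ with $F_i\in{\cal F}_{x_i}$ for all $i$. Let $\tau_n$ be the least size of a set serving every $x_1^n$. For instance, if ${\cal F}_x$ consists of the lines of direction $x$ in a finite vector space, then $\tau_1$ is the size of a smallest Kakeya set.

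This is the case $D=d=0$, $M\equiv1$ of our problem. The centers are the subsets $F$, with $\rho(x,F)=0$ exactly when $F\in{\cal F}_x$, and $\sigma(z,F)=0$ exactly when $z\in F$. Here the exponent of Remark~2 is given by a linear program, and a direct argument gives bounds for every $n$. Let $\tau^*$ be the minimum of $\sum_{S\subset B}\lambda_S|S|$ over nonnegative weights such that, for each $x\in A$, the sets serving $x$ have total weight at least one.

\head{Proposition.} (Boxes)
For all $n\geq1$, $\ (\tau^*)^n\leq\tau_n\leq(1+n\ln|A|)(\tau^*)^n$.

\head{Example 3: Measure Concentration for Thick Sets.}

Let $A=\Ahat=B$, let $\rho=\sigma$ be a metric, and take $M=P$. Put $r(D,d)=-R(D,d;P,P)$. By Lemma~1 this is convex in $d$. It vanishes at $d=D$: giving $Z$ the conditional law of $X$ shows that $R(D,D;P,P)\geq0$, and a constant $U$ gives the opposite inequality. Theorem~1 now yields the following.

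\head{Corollary 2.} (Converse Measure Concentration for Thick Sets)
Let $D>0$ and $0\leq d\leq D$, and consider sets with $\limsup_n\frac1n\log P^n([C_n]_d)\leq-r$. If $r<r(D,d)$, they can be chosen so that $P^n([C_n]_D)\to1$, and the best error exponent is $E^*(-r,D,d)>0$. If $r>r(D,d)$, then necessarily $P^n([C_n]_D)\to0$. Moreover,
$$r(D,d)\leq(1-d/D)\,r(D,0).$$

On the binary cube scattered points remain optimal, provided they are designed for a smeared mass function.

\head{Corollary 3.} (Binary Cube)
Let $A=\Ahat=B=\{0,1\}$, with Hamming distance for $\rho$ and $\sigma$, and put $M_a(y)=M(y)+aM(1-y)$. For all $Q$, $M$ and $0\leq d\leq D$,
$$R(D,d;Q,M)=\inf_{0<a\leq1}\big\{R(D;Q,M_a)-d\log a\big\}.$$

For uniform $P$ and $D\leq1/2$ this gives $r(D,d)=h(D)-h(d)$, as stated in the introduction.

In other metric spaces clouds are needed. Let $A$ be the star with four leaves, with graph distance and uniform $P$, and let $D=11/15$. We show in Section~3 that $R(D,d;P,P)\leq-(D-d)$. As $d\uparrow D$, the best value in (\ref{eq:rate}) with constant $U$ is at least $-O((D-d)^2)$, and the best value with $U=Y$ becomes positive. Both choices are thus strictly suboptimal.

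\head{Extensions.}

{\em 1. A third step. }
Suppose the thickening must in turn be covered, and we pay for that last covering. For simplicity take all radii zero and use counting measure. We then have four finite alphabets and nonempty sets of neighbors $N(x)\subset\Ahat$, $N(y)\subset B$ and $N(z)\subset\Bhat$. These extend to strings by taking products. Let $t_n$ be the least size of a set $S\subset\Bhat^n$ with the following property: every $x_1^n$ has a neighbor $y_1^n$, all of whose neighbors $z_1^n$ have a neighbor in $S$.

Covering each thickened cloud by an ordinary source code suggests the rate
$$R_1=\sup_Q\ \inf_{(U,X,Y):\,X\sim Q}\Big\{I(X;U)+\max_Z\min_WI(Z;W|U)\Big\},$$
where $Y\in N(X)$, $Z\in N(Y)$ and $W\in N(Z)$ almost surely. When $N(z)=\{z\}$ this is the true exponent of $t_n$, by Remark~2. Let $R_\ell$ be $1/\ell$ times the same expression for the $\ell$th powers of the four alphabets. None of these formulas is even approximately correct in general.

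\head{Theorem 2.}
For every integer $\ell\geq1$ and all $c,\epsilon>0$, there are finite alphabets and neighbor sets for which
$$R_\ell\geq c\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\log t_n\leq\epsilon.$$

This does not exclude a single-letter formula of some other kind.

{\em 2. Below the threshold. }
We do not determine the exact rate of decay in the strong converse. For $D=0$ that question includes the isoperimetric problem of \cite{AZ}, which Theorem~1 does not contain.

\section{Proofs}

We use the standard estimates for type classes \cite{CK}, and write $T(Q)$ for the set of strings of type $Q$. We also use the minimax theorem \cite{Si} in the following form. If a continuous function is affine in one variable ranging over a compact convex set, and convex in another ranging over a convex set, then the maximum over the first commutes with the infimum over the second.

\head{Lemma 1.}
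(i) With the infimum over $s\geq0$ and functions $g_u:B\to(0,\infty)$ satisfying $\sum_zM(z)g_u(z)=1$,
\begin{equation}
\Gamma(U,Y;d)=\inf_{s,g}\Big\{sd+\Ex\max_z\big[-\log g_U(z)-s\sigma(z,Y)\big]\Big\}.
\label{eq:dual}
\end{equation}
(ii) For a fixed alphabet of $U$, $\Gamma$ is jointly continuous in $d\geq0$ and the law of $(U,Y)$.

\noindent
(iii) The infimum in (\ref{eq:rate}) is attained with at most $|A|+2$ values of $U$. The function $R(D,d;Q,M)$ is bounded, nonincreasing in $D$, concave in $d$, jointly lower semicontinuous in $(D,d,Q)$, and continuous in $Q$.

\head{Proof.}
(i) Nonnegativity of relative entropy gives $H(Z|U)+\Ex\log M(Z)=\inf_g\Ex[-\log g_U(Z)]$. Hence $\Gamma$ is the maximum, over all conditional laws of $Z$, of
$$\inf_{s,g}\Ex\big[-\log g_U(Z)+s(d-\sigma(Z,Y))\big].$$
Now exchange the maximum and the infimum.

(ii) Upper semicontinuity follows from compactness. For lower semicontinuity, take an optimal conditional law of $Z$. By (\ref{eq:zero}) we may assume that it has zero distortion on the pairs $(u,y)$ of probability zero. If $d=0$, it is then feasible for every law of $(U,Y)$ and every radius. If $d>0$, mixing in an arbitrarily small amount of a zero-distortion conditional law makes it feasible for all nearby laws and radii.

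(iii) Fix $(U,X,Y)$, $s$ and $g$. Consider the law of $X$, the number $\Ex\rho(X,Y)$, and the expression in braces in (\ref{eq:dual}) minus $H(X|U)$. Together they form an average over $u$ of points in an affine space of dimension $|A|+1$. By Carath\'eodory's theorem, the same average is obtained by reweighting at most $|A|+2$ values of $u$. So we may fix the alphabet of $U$, and then attainment and lower semicontinuity follow from (ii) and compactness.

Boundedness and monotonicity are clear, and (\ref{eq:dual}) exhibits $R$ as an infimum of affine functions of $d$. Finally, let $Q_k\to Q$. On a part $\min\{Q_k(x),Q(x)\}$ of the probability of each letter $x$, use the conditional law of $(U,Y)$ that is optimal for $Q$. Send the remainder to a $y$ with $\rho(x,y)=0$. These triples are feasible and converge to the optimal one, which gives upper semicontinuity in $Q$. \qed

\medskip

The next lemma is the main step.

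\head{Lemma 2.}
Let $n\to\infty$ along any subsequence, and let $Q_n\to Q$ be types of strings of length $n$. Suppose that $[C_n]_D$ contains a fraction $\theta_n>0$ of $T(Q_n)$. Then
$$\liminf_n\frac1n\log\frac{M^n(\thick{C_n})}{\theta_n}\geq R(D,d;Q,M).$$

\head{Proof.}
Pass to a subsequence along which the lower limit is attained. If $d>0$ fix $d'\in(0,d)$, and if $d=0$ put $d'=0$.

{\em Step 1: Random ordering. }
For each covered string $\xi\in T(Q_n)$ choose a center $y(\xi)\in C_n$ within distortion $D$. There are polynomially many joint types. So there is a set $G_n$ of covered strings on which $(\xi,y(\xi))$ has a single joint type $J_n$, with
\begin{equation}
\log|G_n|\geq nH(Q)+\log\theta_n-o(n).
\label{eq:G}
\end{equation}
Along a further subsequence $J_n\to J$, where $J$ has first marginal $Q$ and $\Ex_J\rho\leq D$.

Let $\xi$ be uniform on $G_n$, let $\Pi$ be an independent uniform permutation of the coordinates, and put $X_i=\xi_{\Pi(i)}$ and $Y_i=y(\xi)_{\Pi(i)}$. Then $(X_1^n,Y_1^n)$ is uniform on $T(J_n)$, and $H(X_1^n|\Pi)=\log|G_n|$. Given $\Pi$, the string $Y_1^n$ lies in a permuted copy of $C_n$, whose thickening has mass $M^n(\thick{C_n})$.

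{\em Step 2: Construction of $Z_1^n$. }
Divide $1,\ldots,n$ into $K=\lfloor\sqrt n\rfloor$ consecutive blocks of length $O(\sqrt n)$. We generate $Z_1,\ldots,Z_n$ in order, and write
$$U_i=(\Pi,Z_1^{i-1},X_{i+1}^n),\qquad
\Delta_k=\sum_{i\in\text{block }k}\sigma(Z_i,Y_i),\qquad
V_k=(\Delta_1,\ldots,\Delta_{k-1}).$$
When we reach a coordinate $i$ in block $k$, the joint law of $(V_k,U_i,X_i,Y_i)$ is already determined. For each value $v$ of $V_k$, choose a conditional law attaining $\Gamma(U_i,Y_i;d')$, computed under $\Pr(\,\cdot\,|V_k=v)$. Use it, with fresh randomness, to draw $Z_i$ from $(V_k,U_i,Y_i)$.

For a law $\mu$ on $A\times\Ahat$ with first marginal $\mu_A$, define
$$\Psi(\mu)=R(\Ex_\mu\rho,\,d';\,\mu_A,M)-H(\mu_A).$$
By Lemma~1, $\Psi$ is bounded and lower semicontinuous. Let $\mu_i$ be the random conditional law of $(X_i,Y_i)$ given $V_k$. Conditionally on $V_k$, the triple $(U_i,X_i,Y_i)$ is a competitor in the infimum defining $\Psi(\mu_i)$. Averaging over $V_k$ gives
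\begin{equation}
H(Z_i|U_i,V_k)-H(X_i|U_i,V_k)+\Ex\log M(Z_i)\geq\Ex\Psi(\mu_i).
\label{eq:step}
\end{equation}

{\em Step 3: The feedback is negligible. }
Each $\Delta_k$ takes at most $(n+1)^{|B||\Ahat|}$ values, so
\begin{equation}
H(V_K)\leq\sum_kH(\Delta_k)=O(\sqrt n\log n).
\label{eq:feedback}
\end{equation}
Every pair $(X_i,Y_i)$ has law $J_n$, and every $V_k$ is a function of $V_K$. Therefore
\begin{align*}
\sum_i\Ex H(\mu_i\|J_n)&\leq\sum_iI(X_i,Y_i;V_K)
\leq nH(J_n)-H(X_1^n,Y_1^n|V_K)\\
&\leq nH(J_n)-\log|T(J_n)|+H(V_K)=o(n).
\end{align*}
By Pinsker's inequality, $\mu_i\to J$ in probability when $i$ is chosen uniformly. Hence
\begin{equation}
\liminf_n\frac1n\sum_i\Ex\Psi(\mu_i)\geq\Psi(J)\geq R(D,d';Q,M)-H(Q).
\label{eq:psi}
\end{equation}

{\em Step 4: Telescoping. }
Put $\Phi(i,k)=H(Z_1^i,X_{i+1}^n|\Pi,V_k)$. For $i$ in block $k$, the chain rule gives
$$H(Z_i|U_i,V_k)-H(X_i|U_i,V_k)=\Phi(i,k)-\Phi(i-1,k).$$
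At the end of a block we use $\Phi(i,k)-\Phi(i,k+1)\leq H(\Delta_k)$. Also, $\Phi(0,1)=\log|G_n|$ and $\Phi(n,K)\leq H(Z_1^n|\Pi)$. Summing (\ref{eq:step}) over $i$ and using (\ref{eq:G}), (\ref{eq:feedback}) and (\ref{eq:psi}), we obtain
\begin{equation}
H(Z_1^n|\Pi)+\Ex\log M^n(Z_1^n)\geq nR(D,d';Q,M)+\log\theta_n-o(n).
\label{eq:lower}
\end{equation}

{\em Step 5: $Z_1^n$ stays in the thickening. }
By construction, $\Ex[\Delta_k|V_k]$ is at most $d'$ times the length of block $k$. The variables $\Delta_k-\Ex[\Delta_k|V_k]$ are martingale differences of size $O(\sqrt n)$, so their sum has variance $O(n^{3/2})$. If $d>0$, Chebyshev's inequality gives
$$\epsilon_n:=\Pr\{\sigma_n(Z_1^n,Y_1^n)>d\}\to0.$$
If $d=0$, then $\epsilon_n=0$.

Any random string $\zeta$ supported in a set $S$ satisfies $H(\zeta)+\Ex\log M^n(\zeta)\leq\log M^n(S)$. Apply this conditionally on $\Pi$ and on whether the event above occurs. The left side of (\ref{eq:lower}) is then at most
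$$1+(1-\epsilon_n)\log M^n(\thick{C_n})+\epsilon_nn\log M(B).$$
Since $\thick{C_n}$ is nonempty, $|\log M^n(\thick{C_n})|=O(n)$, and the last display is $\log M^n(\thick{C_n})+o(n)$. This proves the claim with $R(D,d';Q,M)$ on the right. If $d>0$, let $d'\uparrow d$ and use lower semicontinuity. \qed

\head{Proof of Theorem 1.}
We begin with the {\em converse}. Let $\{C_n\}\in{\cal C}_d(R)$, let $Q$ satisfy $R(D,d;Q,M)>R$, and take types $Q_n\to Q$. By Lemma~2, eventually less than half of $T(Q_n)$ is covered. Thus
$$1-P^n([C_n]_D)\geq\tfrac12P^n(T(Q_n))=2^{-nH(Q\|P)+o(n)},$$
and $E(R,D,d)\leq E^*(R,D,d)$.

For the strong converse, suppose that $\frac1n\log P^n([C_n]_D)\to0$ along a subsequence. Let $Q_n$ be the type contributing most to this probability, and $\theta_n$ its covered fraction. Then $\frac1n\log\theta_n\to0$ and $H(Q_n\|P)\to0$. Lemma~2 gives $R\geq R(D,d;P,M)$.

For the {\em direct} part, fix a type $Q$ of strings of length $n$, and an optimal law of $(U,X,Y)$ in (\ref{eq:rate}) with $|A|+2$ values of $U$. Round its probabilities down to multiples of $1/n$. For each $x$, assign the lost probability to a triple $(u,x,y)$ with $\rho(x,y)=0$. The result is a joint type, again denoted by $(U,X,Y)$, with $X\sim Q$ and $\Ex\rho(X,Y)\leq D$. By Lemma~1(ii) and compactness,
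$$I(X;U)+\Gamma(U,Y;d)\leq R(D,d;Q,M)+\delta_n,$$
where $\delta_n\to0$ does not depend on $Q$.

Fix $x_1^n\in T(Q)$. A uniform string $u_1^n$ of the type of $U$ forms the joint type of $(U,X)$ with $x_1^n$ with probability at least $2^{-nI(X;U)-O(\log n)}$. By independent sampling and a union bound, there is a list of $2^{nI(X;U)+O(\log n)}$ strings that contains such a partner for every $x_1^n\in T(Q)$.

Let $C(Q)$ consist of all $y_1^n$ that form the joint type of $(U,Y)$ with some string in the list. Each $x_1^n\in T(Q)$, together with its partner, extends to a triple of strings having the type of $(U,X,Y)$. Hence $T(Q)\subset[C(Q)]_D$.

If $z_1^n\in\thick{C(Q)}$, there are a listed $u_1^n$ and a string $y_1^n$ such that the type $(U,Y,Z)$ of the triple extends that of $(U,Y)$ and has $\Ex\sigma(Z,Y)\leq d$. For fixed $u_1^n$ and a fixed such type, the possible strings $z_1^n$ have total mass at most
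$$2^{n[H(Z|U)+\Ex\log M(Z)]}\leq2^{n\Gamma(U,Y;d)}.$$
Summing over the list and the types gives $\log M^n(\thick{C(Q)})\leq nR(D,d;Q,M)+o(n)$, uniformly in $Q$.

Finally, let $C_n$ be the union of the sets $C(Q)$ over all types with $R(D,d;Q,M)\leq R$. This does not involve $P$, and $\{C_n\}\in{\cal C}_d(R)$. Only the remaining types can be uncovered, so the error probability is at most $(n+1)^{|A|}2^{-nE^*(R,D,d)}$. Positivity of $E^*$ for $R>R(D,d;P,M)$ follows from the continuity in $Q$ in Lemma~1. \qed

\head{Proof of the Proposition.}
Linear programming duality gives a measure $\nu$ on $A$ with $\nu(A)=\tau^*$, such that the letters served by any $S\subset B$ have $\nu$-measure at most $|S|$. We show by induction that the strings served by any $S\subset B^n$ have $\nu^n$-measure at most $|S|$, which gives the lower bound. The iteration is the one familiar from the strong maximal function \cite{JMZ}.

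Write $S_z=\{z_2^n:(z,z_2^n)\in S\}$ and $S(x_2^n)=\{z\in B:S_z\text{ serves }x_2^n\}$. If $S$ serves $x_1^n$, then $S(x_2^n)$ serves $x_1$. So the measure in question is at most
$$\sum_{x_2^n}\nu^{n-1}(x_2^n)\,|S(x_2^n)|
=\sum_z\nu^{n-1}\{x_2^n:S_z\text{ serves }x_2^n\}
\leq\sum_z|S_z|=|S|.$$

For the upper bound, give the set $S_1\times\cdots\times S_n$ the weight $\prod_i\lambda_{S_i}$, where $\lambda$ is optimal. This is a fractional cover of $A^n$ of cost $(\tau^*)^n$. A weighted set cover problem on $k$ points has an integral solution costing at most $1+\ln k$ times its fractional optimum \cite{Ch}. Take the union of the sets in such a solution. \qed

\head{Proof of Corollary 3.}
Write $a=2^{-s}$ and $c_v(y)=a^{\mathbb{I}\{y\neq v\}}/M_a(v)$, so that $\sum_yM(y)c_v(y)=1$. Taking $U=Y$ and $g_u=c_u$ in (\ref{eq:dual}) gives the inequality ``$\leq$''. If $D=0$ then $d=0$, and equality follows from Remark~1. So assume $D>0$.

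Fix a feasible triple $(U,X,Y)$, and $s,g$ as in (\ref{eq:dual}). The maximum in (\ref{eq:dual}) equals $-\log f_U(Y)$, where $f_u(y)=\min\{g_u(y),g_u(1-y)/a\}$. Since $a\leq f_u(0)/f_u(1)\leq1/a$, we can write $f_u=\alpha_u(0)c_0+\alpha_u(1)c_1$ with $\alpha_u\geq0$. Since $f_u\leq g_u$, we have $\alpha_u(0)+\alpha_u(1)\leq1$.

Given $(U,X,Y)$, let $V=v$ with probability $\alpha_U(v)c_v(Y)/f_U(Y)$. Then
\begin{align*}
-\Ex\log f_U(Y)&=\Ex\log\frac{\Pr(V|U,Y)}{\alpha_U(V)}-\Ex\log c_V(Y)\\
&\geq I(V;Y|U)+\Ex\log M_a(V)+s\Pr\{Y\neq V\}.
\end{align*}
Put $p(V)=\Pr\{X\neq V\}$. We have $I(X;U)+I(V;Y|U)\geq I(X;V)$ and $\Pr\{Y\neq V\}\geq(p(V)-D)^+$. Therefore $R(D,d;Q,M)\geq\inf_s\Theta(s)$, where
$$\Theta(s)=\min_V\big\{I(X;V)+\Ex\log M_a(V)+sd+s(p(V)-D)^+\big\}.$$
Call $s$ {\em good} if some minimizer has $p(V)\leq D$. For good $s$ we have $\Theta(s)\geq R(D;Q,M_a)+sd$, so it remains to show that the other values of $s$ can be ignored. By compactness, $\Theta$ is continuous and the good values form a closed set.

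If $s$ is not good, every minimizer is a local, hence global, minimizer of
$$\Lambda_s(V)=I(X;V)+\Ex\log M_a(V)+sp(V),$$
which is convex in the conditional law of $V$ given $X$. In that case $\Theta(s)=\min_V\Lambda_s(V)-s(D-d)$. Comparison with $V=X$ shows that minimizers of $\Lambda_s$ have $p(V)=O(1/s)$, so all large $s$ are good.

Let $W_s(x|v)=M(x)c_v(x)$. Then $\Lambda_s(V)-H(Q)-\Ex\log M(X)$ is the relative entropy between the law of $(V,X)$ and the law $\Pr\{V=v\}W_s(x|v)$. By the chain rule, its minimum over $V$ is $\min_\pi H(Q\|\pi W_s)$, where $\pi$ ranges over the laws on $\{0,1\}$. The mixtures $\pi W_s$ form an interval of Bernoulli laws that grows with $s$. So $\min_V\Lambda_s(V)$ is nonincreasing in $s$. Since $d\leq D$, moving from a value that is not good to the first good value on its right cannot increase $\Theta$. \qed

\head{The star.}
Let $0$ be the center and $1,\ldots,4$ the leaves. For a leaf $u$ put $F_u=\{u\}$ and $w_u=1$. For one extra symbol $*$ put $F_*=\{1,2,3,4\}$ and $w_*=1/2$. Define
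$$\Pr\{U=u,X=x\}=\tfrac4{45}\,w_u\,2^{-\rho(x,F_u)},$$
and let $Y$ be a point of $F_U$ nearest to $X$. Then $X$ is uniform and $\Ex\rho(X,Y)=11/15=D$. With $\kappa_u=\sum_x2^{-\rho(x,F_u)}$ we have $H(X|U)=\Ex\log\kappa_U+D$. Taking $s=1$ and $g_u(z)=5\cdot2^{-\rho(z,F_u)}/\kappa_u$ in (\ref{eq:dual}) gives $\Gamma\leq d+\Ex\log(\kappa_U/5)$. Hence $R(D,d;P,P)\leq d-D$.

Now let $U$ be constant, with $(X,Y)$ any feasible pair. Let $Z=X$ with probability $d/D$, and $Z=Y$ otherwise. The law of $Z$ is within $O(D-d)$ of $P$, so $\Gamma\geq-H(P_Z\|P)\geq-O((D-d)^2)$.

Finally let $U=Y$ and $d=D$. The objective in (\ref{eq:rate}) is $\max_ZH(Z|Y)-H(X|Y)\geq0$. Suppose it vanishes. Then the conditional law of $X$ maximizes entropy subject to mean distance at most $D$. The uniform conditional law has mean distance at least $4/5>D$. So $\Pr(x|y)$ is proportional to $b^{\rho(x,y)}$ for some $b\in(0,1)$, and $\Ex\rho(X,Y)=D$.

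Since $X$ is uniform, there are $\omega_y\geq0$ with $\sum_y\omega_yb^{\rho(x,y)}=1$ for all $x$. Comparing the equation at the center with the sum of those at the leaves gives $4\omega_0=(1-3b)(\omega_1+\cdots+\omega_4)$, so $b\leq1/3$. But then the conditional mean distance is at most $4/7$ when $Y=0$, and at most $3/5$ when $Y$ is a leaf. Both are less than $D$, a contradiction. By compactness and Lemma~1(ii), the minimum with $U=Y$ is positive at $d=D$ and for all $d$ near $D$. \qed

\head{Proof of Theorem 2.}
Let $A=\{1,\ldots,m\}$ with $m\geq2$, and use ${\cal L}=A^L$ as a set of labels. Let $\Ahat=A\times{\cal L}$. Let $B$ consist of the pairs $(x,g)$ with $x\in A$ and $g:A\to{\cal L}$, and let $\Bhat$ consist of the subsets $w$ of $A\times{\cal L}$. Define
\begin{gather*}
N(x)=\{x\}\times{\cal L},\qquad N((x,j))=\{(x,g):g(x)=j\},\\
N((x,g))=\{w:\ (a,g(a))\in w\text{ if and only if }a=x\}.
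\end{gather*}

We first show that $R_\ell\geq(\log m)/\ell$. For a strictly positive distribution $f$ on $\Bhat^\ell$ and $x\in A^\ell$, put
$$\phi_f(x)=\max_{y\in N(x)}\ \min_{z\in N(y)}f(N(z)).$$
Fix $x_2^\ell$. For each $a\in A$ choose a maximizing $y$ for the string $(a,x_2^\ell)$, and let $g(a)$ be the label in its first coordinate. That maximizer has a neighbor $z$ whose first coordinate is $(a,g)$. The $m$ sets $N((a,g))$ are disjoint, so $\sum_a\phi_f(a,x_2^\ell)\leq1$. Consequently $\sum_x\phi_f(x)\leq m^{\ell-1}$.

Now let $X$ be uniform on $A^\ell$, let $(U,X,Y)$ be feasible, and condition on $U=u$. Whenever $W\in N(Z)$, we have $I(Z;W)\geq\Ex[-\log P_W(N(Z))]$. By the minimax theorem,
\begin{align*}
\max_Z\min_WI(Z;W|U=u)&\geq\inf_f\Ex\Big[\max_{z\in N(Y)}\{-\log f(N(z))\}\,\Big|\,U=u\Big]\\
&\geq\inf_f\Ex[-\log\phi_f(X)|U=u]\\
&\geq H(X|U=u)-(\ell-1)\log m.
\end{align*}
Averaging over $u$ and adding $I(X;U)$ gives $\ell R_\ell\geq\log m$.

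To bound $t_n$ we use a sparse random set, as in the standard construction of cover-free families \cite{EFF}. First take $n=L$. For $x\in A^L$ choose $y_i=(x_i,x)$, so that every label is the whole string. Let $\Omega\subset A^L$ contain each string independently with probability $p=1/(mL)$, and put $w_i=\{(\xi_i,\xi):\xi\in\Omega\}$.

Consider any neighbor $z$ of $y$. It has $z_i=(x_i,g_i)$ with $g_i(x_i)=x$. If $a\neq x_i$, the pair $(a,x)$ never belongs to $w_i$. So $w\in N(z)$ provided that $\Omega$ contains $x$ and omits every $g_i(a)$ different from $x$. There are at most $L(m-1)$ such strings, and therefore
$$\Pr\{w\in N(z)\}\geq p(1-p)^{mL-1}\geq\frac1{emL}.$$

For general $n$, do this independently in blocks of length $L$, padding the last block if necessary. Each relevant $z_1^n$ has the random string $w_1^n$ as a neighbor with probability at least $(emL)^{-\lceil n/L\rceil}$. There are at most $|B|^n$ strings $z_1^n$, so $O(n)(emL)^{\lceil n/L\rceil}$ independent samples suffice for all of them, with positive probability. Thus
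$$\limsup_n\frac1n\log t_n\leq\frac{\log(emL)}L.$$
Choose $m\geq2^{c\ell}$, and then $L$ large enough that the right side is at most $\epsilon$. \qed

\end{document}
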